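\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sb}{\mathcal{S}_\beta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eop}{\hfill$\triangle$\medskip}
\newcommand{\pf}{\noindent{\bf Proof}. }
\newcommand{\step}[2]{\par\smallskip\noindent{\bf Step~#1:} {\em #2}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Regularization Thresholds for a Semi-Discrete\\ Quasi-Variational Sweeping Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the space-discrete sandpile quasi-variational inequality whose optimal control was investigated by Antil, Arndt, Mordukhovich, Nguyen, and Rautenberg. We use forward differences of mesh size $h$ on the unit square, the piecewise linear regularization of width $\epsilon$ of the slope bound, and supports whose slope is at most a fixed supercritical number. If slopes are measured in the $\ell^p$ norm with $2\le p<\infty$, the width needed to guarantee a solution has exact order $h^{-1/2}$, and so it diverges as the mesh is refined. Below this order, a uniform source admits no absolutely continuous solution for an open set of supports. A single $C^1$ support has this defect for every fixed $\epsilon$ on all sufficiently fine dyadic meshes. For $p=\infty$ the threshold has order $h$, and we find its leading constant. The unconditional existence theorems stated for this model therefore need a hypothesis, which we supply in its optimal order. Without it, the control problem can be infeasible or be separated by a gap in value from all its time discretizations.
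\end{abstract}

\section{Introduction}

Sand poured on a rigid support cannot rest at a slope above a critical value $\alpha$, although the bare support may be steeper. The admissible slope thus depends on the unknown pile, and the growth is governed by a {\em quasi-variational inequality} (QVI). In its regularized form, the slope bound falls from the slope of the support to $\alpha$ as the thickness of the sand grows from $0$ to $\epsilon$. The width $\epsilon$ is meant to be small.

Antil, Arndt, Mordukhovich, Nguyen, and Rautenberg \cite{aamnr} treat the support as a control. They discretize in space and obtain a finite-dimensional {\em quasi-variational sweeping process}. Their Theorems~1 and~2 assert that this process has a solution with square integrable velocity and that its control problem has a minimizer. No relation between $\epsilon$ and the mesh is imposed, and slopes may be measured in any $\ell^p$ norm with $2\le p\le\infty$.

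We determine how much of this is true for forward differences of mesh size $h$ on the unit square. Fix $\beta>\alpha$. Let $\epsilon_p(h)$ be the supremum of the widths for which some support of slope at most $\beta$ and some square integrable source admit no such solution. For small $h$ we prove that
\begin{align}
c_*h^{-1/2}\le\epsilon_p(h)&\le(\beta-\alpha)\sqrt{2\beta/\alpha}\;h^{-1/2}\qquad(2\le p<\infty),\label{main1}\\
(1-4h)(\beta-\alpha)h\le\epsilon_\infty(h)&\le(\beta-\alpha)h,\label{main2}
\end{align}
where $c_*>0$ depends only on $p,\alpha,\beta$. In particular, the two theorems of \cite{aamnr} fail as stated. The gap in their proof is at \cite[(3.12)]{aamnr}, where an $L^2$ bound on the velocity is inferred from a bound in the dual of $H^1$.

The main result is the lower bound in \eqref{main1}. For $p=\infty$, the natural requirement that the mesh resolve the regularizing layer repairs the theory. For the physical case $p=2$, {\em no fixed width suffices on fine meshes}, however close $\beta$ is to $\alpha$. The failure is immediate, occurs for a uniform source, and persists under small perturbations of the support. It is produced by two basins joined by a narrow diagonal channel, away from the boundary.

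Section~\ref{s:form} states the problem and reviews earlier work. Section~\ref{s:ex} proves the upper bounds. Section~\ref{s:cert} gives a criterion for nonexistence and settles the case $p=\infty$. The main construction occupies Section~\ref{s:lat}, and Section~\ref{s:non} derives from it the lower bound and a fixed $C^1$ counterexample. Consequences for optimal control follow in Section~\ref{s:oc}, and Section~\ref{s:end} lists what remains open.

\section{Problem Formulation and Regularization}\label{s:form}

Fix $0<\alpha<\beta$, $p\in[2,\infty]$, and $T>0$. Let $\Omega:=(0,1)^2$, $h:=1/n$, $G:=\{1,\ldots,n-1\}^2$, and $N:=(n-1)^2$. The node $x\in G$ represents the point $hx\in\Omega$. Vectors in $\R^N$ are functions on $G$, extended by zero to $\Z^2$, and their norms are unweighted. We write $\one_x$ for the indicator of $x$ and $\one$ for the vector of ones. For $x\in G$ put
\[
(D_lv)_x:=\frac{v_{x+e_l}-v_x}{h}\quad(l=1,2),\qquad D:=(D_1,D_2),\qquad s_x(v):=|(Dv)_x|_p .
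\]
The {\em cell} $x$ is the triple $\{x,x+e_1,x+e_2\}$, and $s_x$ is its slope. Adding the cells based on the left and lower sides of $\Omega$ would change none of our arguments. For a support $z$ and a state $y$, set
\begin{align}
M_x(y,z)&:=\alpha+\big(s_x(z)-\alpha\big)^+\min\Big\{1,\Big(1-\frac{y_x-z_x}{\epsilon}\Big)^+\Big\},\label{M}\\
\K(y,z)&:=\big\{v\in\R^N\;\big|\;s_x(v)\le M_x(y,z)\text{ for all }x\in G\big\}.\notag
\end{align}
This is the bound \cite[(3.4)]{aamnr} with a misprinted factor $\epsilon$ removed. That formula leaves the case $y_x<z_x$ unspecified, and there we follow Barrett and Prigozhin \cite[(1.11)]{bp}. Our nonexistence results exclude in particular all solutions with $y\ge z$, for which this convention is irrelevant.

Call $y$ {\em feasible} if $y\in\K(y,z)$; the support $z$ itself is feasible. Let $\Nc(y,z)$ be the normal cone to the convex set $\K(y,z)$ at $y$, which is empty for infeasible $y$.\medskip

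\textbf{Problem} $(\mathrm{QVI}_N(z))$. Given $f\in L^2(0,T;\R^N)$, find an absolutely continuous $y$ with
\begin{equation}\label{qvi}
f(t)-y'(t)\in\Nc\big(y(t),z\big)\quad\text{for a.e. }t\in(0,T),\qquad y(0)=z .
\end{equation}

Since $s_x(0)<M_x$, the Slater condition holds. So for feasible $y$ the elements of $\Nc(y,z)$ are
\begin{equation}\label{normal}
g=\sum_{x\in G}\lambda_x\zeta_x,\qquad\zeta_x\in\partial s_x(y),\quad\lambda_x\ge0,\quad\lambda_x=0\text{ unless }s_x(y)=M_x(y,z).
\end{equation}
Here $\la\zeta_x,v\ra=\nu_x\cdot(Dv)_x$ for a subgradient $\nu_x$ of $|\cdot|_p$ at $(Dy)_x$. As in \cite{aamnr}, the bound $M_x\ge\alpha$ yields
\begin{equation}\label{scale}
\frac{\alpha}{\alpha+e}\,\K(y,z)\subset\K(\tilde y,\tilde z)\quad\text{whenever}\quad\max_x|M_x(y,z)-M_x(\tilde y,\tilde z)|\le e .
\end{equation}
Hence the projection onto $\K(y,z)$ depends continuously on $(y,z)$. It does not increase the Euclidean norm, because $0\in\K(y,z)$. Brouwer's theorem therefore solves each step of the {\em implicit Euler scheme}
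\begin{equation}\label{euler}
f^j-\frac{y^j-y^{j-1}}{\tau}\in\Nc(y^j,z),\qquad y^0=z,
\end{equation}
where $f^j$ is the mean of $f$ over $((j-1)\tau,j\tau)$.

Our class of supports is $\Sb:=\{z\;|\;s_x(z)\le\beta\text{ for all }x\in G\}$. For $z\in\Sb$, the bound $M_x$ is a nonincreasing function of $y_x$ with values in $[\alpha,\beta]$ and Lipschitz constant at most $(\beta-\alpha)/\epsilon$. Summing differences along a row gives $\|v\|_\infty\le\beta$ on $\K(y,z)$.

The continuum model is due to Prigozhin \cite{p}. Weak solutions of its regularized version exist for $p=2$ and every $\epsilon>0$ under the assumptions of Barrett and Prigozhin \cite{bp}; see also Rodrigues and Santos \cite{rs}. In \cite{bp} the mesh size tends to zero before the time step does, so a problem like \eqref{qvi} never arises. For abstract state-dependent sweeping processes, Kunze and Monteiro Marques \cite{km} proved existence when the moving set is Lipschitz in the state with constant below one, and showed that solutions may fail to exist for larger constants. Uniqueness under further smoothness is studied in \cite{bks}. These abstract results do not say whether a particular constraint such as \eqref{M} ever causes a failure.

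\section{Existence above the Thresholds}\label{s:ex}

We follow the discretization argument of \cite{km}. The dependence on the mesh comes from the next estimate.

\begin{lem}{\bf(size of the multipliers).}\label{l:mult}
Let $2\le p<\infty$ and $z\in\Sb$. Every representation \eqref{normal} satisfies $\|\lambda\|_2^2\le\frac{2\beta}{\alpha h}\|g\|_2^2$.
\end{lem}
\pf First, $\alpha\|\lambda\|_1\le\sum_x\lambda_xs_x(y)=\la g,y\ra\le\beta\|g\|_1$.

Next, if $\lambda_x>0$, then each $\nu_{x,l}$ has the sign of $(D_ly)_x$, and $|\nu_{x,1}|+|\nu_{x,2}|\ge1$. Fix $x,l$ with $\lambda_x\nu_{x,l}\ne0$, and a level $t$ strictly between $y_x$ and $y_{x+e_l}$. Let $\chi$ be the step function with a unit upward jump at $t$ and $\chi(0)=0$. All terms in the expansion of $\la g,\chi(y)\ra$ over cells and directions are nonnegative, and one of them is $\lambda_x|\nu_{x,l}|/h$. Since $|\chi|\le1$, this term is at most $\|g\|_1$. Thus $\|\lambda\|_\infty\le2h\|g\|_1$.

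It remains to use $\|\lambda\|_2^2\le\|\lambda\|_1\|\lambda\|_\infty$ and $\|g\|_1^2\le h^{-2}\|g\|_2^2$.\eop

\begin{thm}{\bf(existence of solutions).}\label{t:ex}
Assume that
\begin{equation}\label{cond}
\epsilon>(\beta-\alpha)\sqrt{2\beta/\alpha}\;h^{-1/2}\ \text{ if }2\le p<\infty,\qquad\epsilon>(\beta-\alpha)h\ \text{ if }p=\infty .
\end{equation}
Then \eqref{qvi} has a solution for all $z\in\Sb$ and $f\in L^2(0,T;\R^N)$. Every solution satisfies $\|y'(t)\|_2\le C\|f(t)\|_2$ a.e., with $C$ independent of $z$ and $f$. For $p=\infty$ the solution is unique.
\end{thm}
\pf There are three steps.

\step{1}{A velocity estimate.} Let $y,\tilde y$ be feasible, $g\in\Nc(y,z)$, $\tau>0$, and $v:=(y-\tilde y)/\tau$. We claim that
\begin{equation}\label{vel}
\|v\|_2\le C\|v+g\|_2 .
\end{equation}
If $p<\infty$, then \eqref{normal}, Lemma~\ref{l:mult}, and \eqref{cond} give a fixed $\vartheta<1$ with
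\[
\la g,v\ra\ge\frac1\tau\sum_x\lambda_x\big(M_x(y,z)-M_x(\tilde y,z)\big)\ge-\frac{\beta-\alpha}{\epsilon}\|\lambda\|_2\|v\|_2\ge-\vartheta\|g\|_2\|v\|_2 .
\]
Hence $\|v+g\|_2^2\ge(1-\vartheta^2)\|v\|_2^2$.

If $p=\infty$, we use the $\ell^1$ argument familiar from monotone schemes. Write
\[
h\big(M_x(y,z)-M_x(\tilde y,z)\big)=-\vartheta_x(y_x-\tilde y_x),\qquad0\le\vartheta_x<1 .
\]
When $\lambda_x\nu_{x,l}>0$, we have $(D_ly)_x=M_x(y,z)$ and $(D_l\tilde y)_x\le M_x(\tilde y,z)$, so $v_{x+e_l}\ge(1-\vartheta_x)v_x$. When $\lambda_x\nu_{x,l}<0$, we get $v_{x+e_l}\le(1+\vartheta_x)v_x$ in the same way. In both cases $\lambda_x\nu_{x,l}(D_l\sgn v)_x\ge0$. Therefore
\begin{equation}\label{accr}
\la g,\sgn(y-\tilde y)\ra\ge0 ,
\end{equation}
which gives $\|v\|_1\le\|v+g\|_1$ and hence \eqref{vel}.

\step{2}{Passage to the limit.} Suppose that $z^k\to z$ in $\Sb$, $y^k\to y$ uniformly, $g^k\rightharpoonup g$ in $L^2$, and $g^k(t)\in\Nc(y^k(t),z^k)$ a.e. Then $y(t)$ is feasible a.e. Let $v(t)$ be the projection of $y(t)+g(t)$ onto $\K(y(t),z)$. By \eqref{scale} there are numbers $\theta_k\to1$ with $\theta_kv(t)\in\K(y^k(t),z^k)$. Passing to the limit in $\int_0^T\la g^k,\theta_kv-y^k\ra\,dt\le0$ and using the projection inequality, we obtain
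\[
\int_0^T\|v-y\|_2^2\,dt\le\int_0^T\la g,v-y\ra\,dt\le0 .
\]
Thus $v=y$, which means that $g(t)\in\Nc(y(t),z)$ a.e.

\step{3}{Conclusion.} By \eqref{vel}, the piecewise linear interpolants of \eqref{euler} are bounded in $H^1$ as $\tau\to0$. A subsequence converges weakly in $H^1$ and uniformly, and the piecewise constant interpolants have the same uniform limit. By Step~2 the limit solves \eqref{qvi}. For an arbitrary solution, apply \eqref{vel} to $y(t)$ and $y(t-\tau)$ and let $\tau\downarrow0$ to bound $y'(t)$. For $p=\infty$, \eqref{accr} shows that the $\ell^1$ distance between two solutions is nonincreasing.\eop

\section{Certificates of Nonexistence}\label{s:cert}

The following is a nonlinear version of the Farkas certificate for an infeasible linear complementarity problem \cite{cps}. It detects constraint reactions that worsen the violation they should correct, as in Painlev\'e's paradox of frictional contact \cite{s}.

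\begin{defn}{\bf(certificate).}
Let $S\subset G$, and suppose that $s_x$ is differentiable at $z$ with $s_x(z)>\alpha$ for $x\in S$. A vector
\[
w=\sum_{x\in S}\mu_x\big(\nabla s_x(z)+c_x\one_x\big),\qquad\mu_x\ge0,\quad0\le c_x\le\frac{s_x(z)-\alpha}{\epsilon},
\]
is a certificate of radius $\delta>0$ for $(z,\epsilon)$ if $\la w,\one\ra>0$ and
\begin{equation}\label{cert}
\la\zeta,w\ra\le0\quad\text{whenever }x\in G,\ \|y-z\|_2<\delta,\ s_x(y)\ge\alpha,\ \zeta\in\partial s_x(y).
\end{equation}
\end{defn}

\begin{lem}{\bf(obstruction).}\label{l:obs}
Let $(z,\epsilon)$ have a certificate of radius $\delta$, and let $f\equiv\one$. Then \eqref{qvi} has no solution for any $T>0$. Moreover, every solution of \eqref{euler} satisfies $\|y^1-z\|_2\ge\min\{\delta,\epsilon\}$, whatever the step $\tau>0$.
\end{lem}
\pf Let $y$ be feasible with $\|y-z\|_2<\min\{\delta,\epsilon\}$. For $x\in S$, convexity and \eqref{M} give
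\[
\la\nabla s_x(z),y-z\ra\le s_x(y)-s_x(z)\le-\frac{s_x(z)-\alpha}{\epsilon}(y_x-z_x)^+\le-c_x(y_x-z_x).
\]
Hence $\la w,y-z\ra\le0$. Also $\la w,g\ra\le0$ for all $g\in\Nc(y,z)$, by \eqref{normal} and \eqref{cert}. The second fact forces a solution of \eqref{qvi} to satisfy $\la w,y(t)-z\ra\ge t\la w,\one\ra>0$ for small $t>0$, which contradicts the first. A first Euler step shorter than $\min\{\delta,\epsilon\}$ gives the same contradiction with $\tau$ in place of $t$.\eop

\begin{thm}{\bf(nonexistence for the maximum norm).}\label{t:inf}
Let $p=\infty$, $n\ge16$, and $f\equiv\one$. There is $z\in\Sb$ such that \eqref{qvi} has no solution for any $T>0$ and any $0<\epsilon\le(1-4h)(\beta-\alpha)h$.
\end{thm}
\pf Take the pyramid $z_{(i,j)}:=\beta h(\min\{i,j,n-i,n-j\}-1)^+$. Put $J:=\lfloor n/4\rfloor$ and $x_i:=(i+1,\lfloor n/2\rfloor)$, and let $w$ be the indicator of $\{x_0,\ldots,x_J\}$. Every cell $x\in G$ meeting this set has $(Dz)_x=(\beta,0)$, so $s_x(y)=(D_1y)_x$ for $y$ near $z$. Since $D_1w\le0$ on $G$ and $Dw=0$ on the other cells, \eqref{cert} holds for some $\delta>0$. Furthermore,
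\[
w=\sum_{i=0}^{J-1}h(J-i)\nabla s_{x_i}(z)+(J+1)\one_{x_0}.
\]
So $w$ is a certificate as soon as $(J+1)/(hJ)\le(\beta-\alpha)/\epsilon$. This follows from $J/(J+1)\ge1-4h$.\eop

\section{Two Basins and a Channel}\label{s:lat}

Let $2\le p<\infty$. In this section we work on all of $\Z^2$ with unit mesh. We call $x$, $x+e_1$, and $x+e_2$ the {\em base}, {\em foot}, and {\em top} of the cell $x$. Our height functions $Z$ will have
\[
a_x:=Z(x)-Z(x+e_1)>0,\qquad b_x:=Z(x+e_2)-Z(x)>0 .
\]
The slope $s_x=(a_x^p+b_x^p)^{1/p}$, as a function of $Z$, then has gradient $(b_x/s_x)^{p-1}\ell_x$, where
\begin{equation}\label{ell}
\ell_x:=\one_{x+e_2}-r_x\one_{x+e_1}-(1-r_x)\one_x,\qquad r_x:=(a_x/b_x)^{p-1}.
\end{equation}

Here is the idea of the construction. A cell with $r_x=1-\eta$ moves sand from its top to its foot and spills the fraction $\eta$ on its base. The spill lowers the slope bound of the same cell, at a rate $\kappa$ of order $h/\epsilon$. Join two basins of about $J^2$ nodes by a channel of about $J$ such cells. Moving a unit of sand through the channel reduces the level difference by about $J^{-2}$, while it tightens the constraints by about $J\eta(\kappa-\eta)$. For a suitable $\eta$ the second effect wins once $\kappa\gg J^{-3/2}$. The work lies in controlling every adjacent cell while keeping all slopes close to $\alpha$.

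\begin{prop}{\bf(lattice certificate).}\label{p:lat}
Let $d_0:=2^{-1/p}\alpha$ and $0<\gamma\le d_0/10$. There are $\Lambda,J_0\ge1$, depending only on $p,\alpha,\gamma$, with the following property. For each integer $J\ge J_0$ there exist $Z\colon\Z^2\to\R$, a finite set $S$ of cells with union $\Sigma$, weights $m_x>0$, and numbers $\kappa_x\in[0,41J^{-3/2}]$, not all zero, such that:
\begin{itemize}
\item[\rm(a)] $Z(0,0)=0$, and $Z(i,j)-d_0(j-i)$ changes by at most $8\gamma$ along each lattice edge. In particular, $a_x,b_x>0$ for all $x$.
\item[\rm(b)] $s_x\ge\alpha+\gamma$ on $S$, and every cell meeting $\Sigma$ lies in $[-\Lambda J,\Lambda J]^2$.
\item[\rm(c)] With $w:=\sum_{x\in S}m_x(\ell_x+\kappa_x\one_x)$, every cell $x$ meeting $\Sigma$ has $s_x<\alpha$ or $\la\ell_x,w\ra<0$.
\end{itemize}
\end{prop}
\pf Write $[k,j]:=(k-j,j)$ for the node in row $j$ of the diagonal $i+j=k$. The cell with base $[k,j]$ has foot $[k+1,j]$ and top $[k+1,j+1]$. The reflection $R(i,j):=(j,i)$ preserves diagonals and maps the cell $x$ onto the cell $Rx$. Throughout, $J$ is large in terms of $p,\alpha,\gamma$.

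\step{1}{Constants.} Put
\[
d:=d_0+\gamma,\qquad q:=\Big(\frac{d-\gamma}{d+\gamma}\Big)^{p-1},\qquad\theta:=1-q,\qquad V(u):=1-2\rho^u .
\]
For $\rho=q$, the sum $\sum_{u\ge1}q^uV(u)$ equals $q/(1+q)$. So we can fix $\rho\in(q,1)$ for which this sum lies in $(0,1)$ and $V$ vanishes at no integer. Let $u_0\ge0$ be the largest integer with $V(u_0)<0$. Fix an integer $L\ge u_0+3$ so large that
\begin{equation}\label{L}
\theta L\ge2,\qquad q+\theta\rho^L<\rho,\qquad0<A:=\sum_{u=1}^{L-1}q^uV(u)<1-2Lq^L .
\end{equation}
Set $H:=2J+LJ+L-1$, $\Lambda:=2L+2$, and $\eta:=J^{-3/2}$.

\step{2}{The height function.} Give the node $[k,j]$ the parameter $u:=j-2J-Lk$. The {\em upper basin} is
\[
B:=\big\{[k,j]\;\big|\;k\ge1,\ j\le H,\ u\ge0\big\}.
\]
It occupies the diagonals $1\le k\le J$, and each of them contains the parameters $0,\ldots,L-1$. The nodes of $B$ with $u=0$ are called {\em exits}, and $B^+$ denotes the rest of $B$. The {\em upper channel} is $E:=\{[0,j]\;|\;J<j\le H\}$.

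Let $Z(i,j):=d(j-i)+\phi(i,j)$. To define $\phi$, start from the function equal to $\gamma(|j|-|i|)$ for $k\ge0$, to $0$ for $k=-1$, and to $\gamma$ for $k\le-2$. Note that it equals $\gamma k$ when $j\ge k\ge0$. Then make four changes, on disjoint sets of nodes:
\begin{itemize}
\item[(Z1)] for each $[k,j]\in B$ with $u\le u_0$, subtract $3\gamma$ at $[k+1,j]$ and add $3\gamma$ at its mirror image;
\item[(Z2)] add $\gamma$ at $[1,0]$, so that $\phi[1,j]=\gamma\sgn j$ for all $j$;
\item[(Z3)] subtract $\gamma'$ at $[-1,j]$ for $-J\le j<J$, where $\gamma'\in(0,\gamma)$ solves $\big(\frac{d-\gamma'}{d+\gamma'}\big)^{p-1}=1-\eta$;
\item[(Z4)] add $3\gamma$ at $[-1,-H-1]$.
\end{itemize}
The starting function changes by at most $\gamma$ along an edge, and no value is altered by more than $3\gamma$. This proves (a). The nodes lowered in (Z1) have $k\ge2$ and $u\le u_0-L$, so they lie outside $B$.

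\step{3}{Weights in the upper part.} Let $S^+$ consist of the cells with top in $B^+\cup E$. A cell whose top lies in $B^+$ and has parameter $u$ has its foot in $B$ and its base in $B^+\cup E$, with parameters $u-1$ and $u+L-1$. For this cell $(a_x,b_x)=(d-\gamma,d+\gamma)$ and $r_x=q$. A cell with top in $E$ has $a_x=b_x=d$ and $r_x=1$.

Denote by $m[k,j]$ the weight of the cell of $S^+$ with top $[k,j]$, and put $m[k,j]=0$ if there is no such cell. Define the weights by downward recursion in $j$:
\begin{align*}
m[k,j]&:=V(u)+q\,m[k,j+1]+\theta\,m[k+1,j+1]&&\text{on }B^+,\\
m[0,j]&:=2-j/H+m[0,j+1]+\theta\,m[1,j+1]&&\text{on }E.
\end{align*}
We show by the same induction that $0<m[k,j]\le u+L$ on $B^+$. The upper bound follows from
\[
m[k,j]\le1+q(u+1+L)+\theta(u+1)=u+2+qL\le u+L .
\]
Positivity is clear for $u>u_0$. For $1\le u\le L-1$ the term with $\theta$ is absent, and iteration along the diagonal gives
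\begin{equation}\label{unroll}
q^um[k,j]=\sum_{t=u}^{L-1}q^tV(t)+q^Lm^*,\qquad0\le m^*\le2L ,
\end{equation}
where $m^*$ is the value of $m$ at parameter $L$. If $u\le u_0$, the sum is at least $A>0$, because the omitted terms are negative. This completes the induction. It also follows that $m\ge1$ on $E$.

Put $F:=m[0,J+1]$ and $w^+:=\sum_{x\in S^+}m_x\ell_x$. At an exit $[k,j]$ we have $w^+=-q\,m[k,j+1]$, which is controlled by \eqref{L} and by \eqref{unroll} with $u=1$. Thus
\begin{equation}\label{wplus}
w^+=V(u)\text{ on }B^+,\quad-1<w^+<0\text{ at exits},\quad w^+=2-\frac jH\text{ on }E,\quad w^+[0,J]=-F,
\end{equation}
and $w^+=0$ elsewhere. The entries of $w^+$ sum to zero, and the $k$th diagonal contains at least $L(J-k)$ nodes of $B^+$. Since $L\ge3$, we get
\[
F\ge\sum_{k=1}^J\Big(L(J-k)-\frac{2\rho}{1-\rho}-1\Big)\ge J^2 .
\]

\step{4}{The middle channel and the lower part.} From now on $m_j$ denotes the weight of the {\em channel cell} with top $[0,j]$, where $-H<j\le H$. It is already defined for $j>J$. Let $S^0$ consist of the channel cells with $j\in I:=\{-J+1,\ldots,J\}$. By (Z3) they have $r_x=1-\eta$. Put $v_j:=(4j+1)/J$ for $|j|\le J$, and
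\[
m_J:=F+v_J,\qquad m_j:=(1-\eta)m_{j+1}+v_j\quad(-J\le j<J),\qquad\omega:=m_{-J}/F .
\]
Since $|v_j|\le5$, we have $m_j=(1-\eta)^{J-j}F+O(J)$. Hence $m_j/F\in[\frac12,\frac32]$ for $|j|\le J$, and in particular $\omega\in[\frac12,\frac32]$.

If $Z\circ R=-Z$ on a cell $x$, then $(a_{Rx},b_{Rx})=(b_x,a_x)$, and \eqref{ell} gives
\begin{equation}\label{mirror}
\ell_{Rx}=-r_x^{-1}\,\ell_x\circ R .
\end{equation}
This applies to all cells of $S^+$ and to all cells with base in $B\cup E$. Let $S:=S^+\cup S^0\cup RS^+$, with $m_{Rx}:=\omega r_xm_x$ for $x\in S^+$. Then $\sum_{x\in RS^+}m_x\ell_x=-\omega\,w^+\circ R$. Also $m_{1-j}=\omega m_j$ for $J<j\le H$, which agrees with the value of $m_{-J}$ above. The union of the cells of $S$ is
\[
\Sigma=B\cup RB\cup\{[0,j]\;|\;|j|\le H\}\cup\{[-1,j]\;|\;-H\le j<H\}\subset[-H,H]^2 .
\]
Each cell of $S$ has $a_x+b_x=2d$, so $s_x\ge2^{1/p}d\ge\alpha+\gamma$. Since $H+1\le\Lambda J$, (b) follows.

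For the channel cell with top $[0,j]$, define
\[
\kappa_x:=1-r_x+\frac{W_j}{m_j},\qquad W_j:=10\sqrt J\,\rho^{\dist(j,I)},
\]
and put $\kappa_x:=0$ on the other cells. The basin does not feed the channel in rows $j\le2J$, so $m_j\ge F-2J\ge F/2$ for $J<j\le2J$. Hence $m_j\ge F/4$ and $W_j/m_j\le40\eta$ whenever $\dist(j,I)\le J$. For the remaining $j$ we have $m_j\ge\frac12$ and $W_j/m_j\le20\sqrt J\rho^J\le40\eta$. Therefore $0<\kappa_x\le41\eta$ on the channel.

The resulting vector $w$ vanishes outside $\Sigma$, and on $\Sigma$ it is given by
\begin{equation}\label{w}
\begin{gathered}
w=w^+\ \text{ and }\ w\circ R=-\omega w\quad\text{on }B\cup E,\\
w[0,j]=v_j\quad(|j|\le J),\qquad w[-1,j-1]=W_j\quad(-H<j\le H).
\end{gathered}
\end{equation}

\step{5}{Verification of {\rm(c)}.} Recall that
\[
\la\ell_x,w\ra=w(\text{top})-r_xw(\text{foot})-(1-r_x)w(\text{base}).
\]
The number $1-r_x$ has the sign of $b_x-a_x=\phi(\text{top})+\phi(\text{foot})-2\phi(\text{base})$. A cell with top or foot in $B$ has its base in $B\cup E$, and the mirror statement holds for $RB$. So the following list covers all cells meeting $\Sigma$.

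\smallskip\noindent(i) {\em Base $[-2,j]$ with $-H-1\le j<H$.} For $j=-H-1$, (Z4) gives $(a_x,b_x)=(d_0-\gamma,d_0)$, so $s_x<\alpha$. Otherwise $a_x\ge d+\gamma$ and $b_x\le d-\gamma$, so $r_x\ge1/q>1/\rho$. We also have $w(\text{base})=0$, $w(\text{foot})>0$, and $w(\text{top})\le w(\text{foot})/\rho$. Hence $\la\ell_x,w\ra<0$.

\smallskip\noindent(ii) {\em Base $[-1,j-1]$ with $-H\le j\le H+1$.} If $j\in I$, then
\[
\la\ell_x,w\ra=v_j-(1-\eta)v_{j-1}-\eta W_j\le\frac4J+5\eta-\frac{10}J<0 .
\]
For the other channel cells, $\la\ell_x,w\ra=w[0,j]-w[0,j-1]$. This equals $-1/H$ for $j>J+1$ and $-\omega/H$ for $j<-J$. It is at most $2-v_J<0$ for $j=J+1$, and at most $v_{-J}+3<0$ for $j=-J$. Finally, the end cells $j=H+1$ and $j=-H$ give the values $-r_x$ and $-\omega$.

\smallskip\noindent(iii) {\em Base $[0,j]$ with $|j|\le J$.} The top and foot lie outside $\Sigma$, so $\la\ell_x,w\ra=-(1-r_x)v_j$. By (Z2), $b_x-a_x=\gamma(\sgn(j+1)+\sgn j)$, which has the sign of $v_j\ne0$. Hence $\la\ell_x,w\ra<0$.

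\smallskip\noindent(iv) {\em Base in $B\cup E$ and top in $B^+$.} Let $u$ be the parameter of the top. By \eqref{wplus} and $V(0)=-1$, we have $w(\text{foot})\ge V(u-1)$ and $w(\text{base})\ge V(u+L-1)$. So \eqref{L} yields
\[
\la\ell_x,w\ra\le V(u)-qV(u-1)-\theta V(u+L-1)=2\rho^{u-1}(q+\theta\rho^L-\rho)<0 .
\]

\noindent(v) {\em Base in $B$ with $u\le u_0$.} The top and foot lie outside $\Sigma$, and $w(\text{base})<0$. The foot was lowered in (Z1), so $b_x-a_x\le-\gamma$ and $r_x>1$. Hence $\la\ell_x,w\ra=(r_x-1)w(\text{base})<0$.

\smallskip\noindent(vi) {\em The other cells with base in $B\cup E$.} None of their nodes was altered, so $r_x=q$. We have $w(\text{base})>0$, and $w(\text{top})\le0$ because the top is an exit or lies outside $\Sigma$. The foot can belong to $\Sigma$ only if it is a node of $B$ in row $H$, where $u\ge L-1>u_0$. Thus $w(\text{foot})\ge0$ and $\la\ell_x,w\ra<0$.

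\smallskip\noindent(vii) {\em Base in $R(B\cup E)$.} For each cell $x$ in (iv)--(vi), \eqref{mirror} and \eqref{w} give $\la\ell_{Rx},w\ra=\omega r_x^{-1}\la\ell_x,w\ra<0$.

\smallskip This proves (c) and the proposition.\eop

\section{Nonexistence for Finite Exponents}\label{s:non}

We now place the lattice configuration inside a smooth surface. Mollifying
\[
\xi\mapsto d_0\big(\min\{\xi_2-\xi_1,\ \dist(\xi,\partial\Omega)-\tfrac14\}\big)^+
\]
at a small fixed scale gives $\bar y\in C_c^\infty(\Omega)$ with $|\nabla\bar y|_p\le\alpha$ and $\bar y\le d_0(\dist(\cdot,\partial\Omega)-\frac18)^+$. Moreover, $\nabla\bar y=(-d_0,d_0)$ on an open square $Q$ on which $\dist(\cdot,\partial\Omega)>\frac14$.

\begin{lem}{\bf(transfer to the grid).}\label{l:plant}
Let $\gamma,\Lambda,J$ be as in Proposition~{\rm\ref{p:lat}}. Let $P\subset Q$ be a closed square of side $4\Lambda Jh$, parallel to the axes and centered at a grid point. There is a smooth $\psi$ supported in $P$ with
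\[
\|\partial_1\psi\|_\infty+\|\partial_2\psi\|_\infty\le C_0\gamma,
\]
where $C_0$ is an absolute constant, and with the following property. If $z^*\in\R^N$ agrees with $\bar y+\psi$ at the grid points of $P$, then there is $\delta>0$ such that $(z,\epsilon)$ has a certificate of radius $\delta$ whenever
\[
\|z-z^*\|_2<\delta\quad\text{and}\quad0<\epsilon\le\gamma hJ^{3/2}/82 .
\]
\end{lem}
\pf Fix $\chi_0\in C_c^\infty((-1,1))$ whose integer translates sum to one. Fix also $\chi\in C_c^\infty((-2,2)^2)$ equal to one on $[-1,1]^2$. The function
\[
\Psi(\xi):=\sum_{i,j}\big(Z(i,j)-d_0(j-i)\big)\chi_0(\xi_1-i)\chi_0(\xi_2-j)
\]
interpolates its coefficients. By (a), $\Psi(0)=0$ and $|\nabla\Psi|\le C\gamma$ with an absolute constant $C$. If $\xi^0$ is the center of $P$, then
\[
\psi(\xi^0+h\xi):=h\,\chi\big(\xi/(\Lambda J)\big)\Psi(\xi)
\]
has the required support and gradient bound.

Shift the node indices so that $\xi^0$ becomes the origin. By (b), $z^*=\bar y(\xi^0)+hZ$ on every cell meeting $\Sigma$. For these cells and $y$ near $z^*$, let $a_x,b_x$, and $\ell_x(y)$ be computed from $y/h$, so that $\nabla s_x(y)=h^{-1}(b_x/s_x)^{p-1}\ell_x(y)$. Keep the numbers $m_x,\kappa_x$ and put
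\[
w(z):=\sum_{x\in S}m_x\big(\ell_x(z)+\kappa_x\one_x\big).
\]
The finitely many inequalities in (c) are strict. Hence there is $\delta>0$ such that, for $y,z$ within $2\delta$ of $z^*$, each cell meeting $\Sigma$ has $s_x(y)<\alpha$ or $\la\ell_x(y),w(z)\ra<0$. We may also assume that $s_x(z)\ge\alpha+\gamma/2$ on $S$. Since $w(z)$ vanishes on all other cells, \eqref{cert} holds.

Finally, $\la w(z),\one\ra=\sum m_x\kappa_x>0$, and $w(z)$ has the form required of a certificate with
\[
c_x=\frac{\kappa_x}{h}\Big(\frac{b_x}{s_x}\Big)^{p-1}\le\frac{41}{hJ^{3/2}}\le\frac{\gamma}{2\epsilon}\le\frac{s_x(z)-\alpha}{\epsilon}.
\]
This completes the proof.\eop

\begin{thm}{\bf(nonexistence below the order $h^{-1/2}$).}\label{t:main}
Let $2\le p<\infty$ and $f\equiv\one$. There are $c_*,h_0>0$, depending only on $p,\alpha,\beta$, such that for every mesh size $h\le h_0$ the set $\Sb$ contains a nonempty open ball $U$ with the following property. For all $z\in U$, $0<\epsilon\le c_*h^{-1/2}$, and $T>0$, problem \eqref{qvi} has no absolutely continuous solution.
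\end{thm}
\pf Fix $\gamma\in(0,d_0/10]$ with $C_0\gamma\le\min\{(\beta-\alpha)/2,\,d_0/8\}$. Choose $c_1>0$ so that $8\Lambda c_1$ is the side of $Q$, and put $J:=\lfloor c_1/h\rfloor$. For small $h$ we have $J\ge\max\{J_0,c_1/(2h)\}$, and a square $P$ as in Lemma~\ref{l:plant} fits in $Q$. Let $z^*$ be the vector of nodal values of $\bar y+\psi$. Then
\[
s_x(z^*)\le\alpha+O(h)+C_0\gamma<\beta
\]
for small $h$, so $z^*$ is an interior point of $\Sb$. Take for $U$ a small ball around $z^*$, and apply Lemmas~\ref{l:plant} and~\ref{l:obs} with $c_*:=\gamma(c_1/2)^{3/2}/82$.\eop

Theorems~\ref{t:ex}--\ref{t:main} prove \eqref{main1} and \eqref{main2}. The supports in Theorem~\ref{t:main} vary with the mesh. Along dyadic meshes this can be avoided.

\begin{thm}{\bf(one $C^1$ support for every width).}\label{t:fixed}
Let $2\le p<\infty$ and $f\equiv\one$. There is $y_0\in C_c^1(\Omega)$ with $|\nabla y_0|_p\le\beta$ and the following property. For every $\epsilon>0$ and all sufficiently large $l$, problem \eqref{qvi} with $h=2^{-l}$ and $z_x=y_0(hx)$ has no absolutely continuous solution for any $T>0$.
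\end{thm}
\pf Put $h_l:=2^{-l}$ and $J_l:=\lceil2^{3l/4}\rceil$. For each fixed $\gamma\in(0,d_0/10]$, the inequalities
\[
J_l\ge J_0(\gamma),\qquad\Lambda(\gamma)\le2^{l/8},\qquad\gamma\ge2^{-l/16}
\]
hold for all large $l$. They therefore hold for all large $l$ along some sequence $\gamma=\gamma_l\to0$. The sides $4\Lambda(\gamma_l)J_lh_l\le8\cdot2^{-l/8}$ are summable. So for large $l_0$ we can place disjoint squares $P_l\subset Q$, $l\ge l_0$, with these sides and with centers in $h_l\Z^2$. We may assume that $C_0\gamma_l\le\beta-\alpha$ for $l\ge l_0$.

Let $\psi_l$ be given by Lemma~\ref{l:plant}, and put $y_0:=\bar y+\sum_{l\ge l_0}\psi_l$. The terms have disjoint supports and tend to zero in $C^1$. Hence $y_0\in C_c^1(\Omega)$ and $|\nabla y_0|_p\le\beta$. On $P_l$ we have $y_0=\bar y+\psi_l$. Since $\gamma_lh_lJ_l^{3/2}\ge2^{l/16}\to\infty$, Lemmas~\ref{l:plant} and~\ref{l:obs} apply to any fixed $\epsilon$ once $l$ is large.\eop

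For $p=2$ these data satisfy assumption (A1) of \cite{bp}, so the regularized continuum problem has a weak solution.

\section{Optimal Control and Discrete Approximations}\label{s:oc}

Let $\sigma>0$ and $\mathbf a,z^{\rm ref}\in\R^N$, and let $\mathcal A\subset\{z\;|\;z\ge z^{\rm ref}\}$ be a nonempty compact box. The semi-discrete control problem of \cite{aamnr} is the following.\medskip

\textbf{Problem} $(\mathbb P_N)$. Over $z\in\mathcal A$ and $y\in H^1(0,T;\R^N)$ solving \eqref{qvi}, minimize
\[
\int_0^T\la\mathbf a,y(t)-z\ra\,dt+\frac\sigma2\|z-z^{\rm ref}\|_2^2 .
\]

Its discretization $(\mathbb P_N^M)$ uses \eqref{euler} with $\tau=T/M$ and replaces the integral by $\tau\sum_{j=1}^M\la\mathbf a,y^j-z\ra$. The feasible set of $(\mathbb P_N^M)$ is nonempty and compact by Section~\ref{s:form}. So this problem always has a minimizer, as stated in \cite[Theorem~3]{aamnr}. In \cite{aamnr}, optimality conditions for the time-discrete problems are proposed as suboptimality conditions for $(\mathbb P_N)$, with the assumptions for convergence left to later work. The next theorem shows that such assumptions are indispensable.

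\begin{thm}{\bf(the control problem on both sides of the threshold).}\label{t:oc}
If \eqref{cond} holds, $\mathcal A\subset\Sb$, and $f\in L^2(0,T;\R^N)$, then $(\mathbb P_N)$ has an optimal solution.

Conversely, let $2\le p<\infty$, $f\equiv\one$, $h\le h_0$, and $0<\epsilon\le c_*h^{-1/2}$. Then the following hold.
\begin{itemize}
\item[\rm(i)] There are $z^{\rm ref}$ and a box $\mathcal A\subset\Sb$ with nonempty interior for which $(\mathbb P_N)$ is infeasible. On the feasible set of $(\mathbb P_N^M)$, the first step $\|y^1-z\|_2$ has a positive lower bound independent of $M$.
\item[\rm(ii)] There are $z^{\rm ref}$ and a box $\mathcal A$, not necessarily contained in $\Sb$, such that for every $\mathbf a$ and all sufficiently large $\sigma$,
\[
\sup_M\,\min(\mathbb P_N^M)<\inf(\mathbb P_N)<\infty .
\]
\end{itemize}
\end{thm}
\pf Under \eqref{cond}, Theorem~\ref{t:ex} shows that the feasible set is nonempty and bounded in $\R^N\times H^1$. Step~2 of its proof shows that this set is weakly sequentially closed. The cost is weakly sequentially continuous, so a minimizer exists.

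For the converse, let $z^{\rm ref}:=z^*$ be the center of the ball $U$ constructed in Theorem~\ref{t:main}. Assertion (i) follows from Lemmas~\ref{l:plant} and~\ref{l:obs} with $\mathcal A:=\{z\;|\;z^*\le z\le z^*+t\one\}$ and small $t>0$.

For (ii), put $\hat z_x:=d_0\dist(hx,\partial\Omega)$. Since $|\psi|\le C_0\gamma\le d_0/8$ and $\psi$ is supported in $Q$, we have $z^*\le\hat z$. Let $\mathcal A:=\{z\;|\;z^*\le z\le\hat z\}$. All slopes of $\hat z$ are at most $\alpha$. So Theorem~\ref{t:ex}, applied with a slope bound close to $\alpha$, provides a state for $\hat z$, and $\inf(\mathbb P_N)<\infty$.

Feasible states are uniformly bounded over $z\in\mathcal A$. Hence the first term of either cost is bounded in modulus by a constant $C_1$ independent of $\sigma$ and $M$. The control $z^*$ gives $\min(\mathbb P_N^M)\le C_1$. Every feasible control of $(\mathbb P_N)$ lies outside $U$, so $\inf(\mathbb P_N)\ge\sigma\delta_U^2/2-C_1$, where $\delta_U$ is the radius of $U$. It suffices to take $\sigma>4C_1/\delta_U^2$.\eop

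\section{Concluding Remarks}\label{s:end}

For planar forward differences and the bound \eqref{M}, solvability for all supports of slope at most $\beta$ requires a width of order $h$ when $p=\infty$ and of order $h^{-1/2}$ when $2\le p<\infty$. A semi-discrete control theory for the Euclidean model with small $\epsilon$ must therefore restrict the supports further, change the discretization or the regularization, or admit a weaker notion of trajectory, such as one with jumps.

Several questions are not settled here. We have not found the leading constant in \eqref{main1}, or decided uniqueness above the threshold for finite $p$. Our examples do not cover other difference operators or the $C^2$ smoothings of \eqref{M} used for the optimality conditions in \cite{aamnr}. We also do not know whether the support in Theorem~\ref{t:fixed} can be taken of class $C^2$.

\begin{thebibliography}{9}
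\bibitem{aamnr} H. Antil, R. Arndt, B. S. Mordukhovich, D. Nguyen, and C. N. Rautenberg, {\em Optimal control of a quasi-variational sweeping process}, arXiv:2209.00075, 2022.
\bibitem{bp} J. W. Barrett and L. Prigozhin, {\em A quasi-variational inequality problem arising in the modeling of growing sandpiles}, ESAIM Math. Model. Numer. Anal., 47 (2013), pp.~1133--1165; arXiv:1203.1611.
\bibitem{bks} M. Brokate, P. Krej\v{c}\'{\i}, and H. Schnabel, {\em On uniqueness in evolution quasivariational inequalities}, J. Convex Anal., 11 (2004), pp.~111--130.
\bibitem{cps} R. W. Cottle, J.-S. Pang, and R. E. Stone, {\em The Linear Complementarity Problem}, Academic Press, Boston, 1992.
\bibitem{km} M. Kunze and M. D. P. Monteiro Marques, {\em On parabolic quasi-variational inequalities and state-dependent sweeping processes}, Topol. Methods Nonlinear Anal., 12 (1998), pp.~179--191.
\bibitem{p} L. Prigozhin, {\em Variational model of sandpile growth}, European J. Appl. Math., 7 (1996), pp.~225--235.
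\bibitem{rs} J. F. Rodrigues and L. Santos, {\em Quasivariational solutions for first order quasilinear equations with gradient constraint}, Arch. Ration. Mech. Anal., 205 (2012), pp.~493--514.
\bibitem{s} D. E. Stewart, {\em Rigid-body dynamics with friction and impact}, SIAM Rev., 42 (2000), pp.~3--39.
\end{thebibliography}

\end{document}
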